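\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A short backward error analysis of the Lanczos bidiagonalization with reorthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applied to $A\in\mathbb{R}^{m\times n}$ and a starting vector $b$, with $k<n\le m$, the $k$-step Lanczos bidiagonalization with reorthogonalization (LBRO) computes a bidiagonal matrix $B_k$ and two bases $U_{k+1}$ and $V_{k+1}$. Li, Tan and Zhao proved that, in the usual rounding error model and when the orthogonality levels $\mu_{k+1}$ and $\nu_{k+1}$ of the bases are below $1/2$, the matrix $B_k$ is the exact output for perturbed data $A+E$ and $b+\delta_b$, with exact bases close to the computed ones. Their proof models the process by Householder transformations in a larger space and continues it to step $n$. We give a short proof of the whole theorem under the same hypotheses. It uses two polar factors, one plane rotation, and the complementary triangular shapes of the two matrices of reorthogonalization coefficients. It also sharpens the bound on $\|E\|/\|A\|$ from $O(\sqrt n(k\mathbf{u}+k\nu_{k+1}+\mu_{k+1}))$ to $O(\sqrt k(\mathbf{u}+\nu_{k+1}+\mu_{k+1}))$, where $\mathbf{u}$ is the roundoff unit.
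\end{abstract}

\section{Introduction}\label{sec1}
Bidiagonal reduction was introduced by Golub and Kahan \cite{GK} as a route to the singular value decomposition (SVD). Its iterative lower bidiagonal version, on which Paige and Saunders \cite{PS} built the least squares solver LSQR, is known as the Lanczos bidiagonalization.

Let $A\in\mathbb{R}^{m\times n}$ with $m\ge n$, and let $b\in\mathbb{R}^m$ be nonzero. Starting from $\beta_1u_1=b$ and $\alpha_1v_1=A^Tu_1$, the process forms
\begin{equation}\label{rec}
\beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i,\qquad
\alpha_{i+1}v_{i+1}=A^Tu_{i+1}-\beta_{i+1}v_i,
\end{equation}
where the positive scalars $\alpha_i,\beta_i$ normalize the Lanczos vectors $v_i,u_i$. If no breakdown occurs, $k$ steps produce $U_{k+1}=(u_1,\dots,u_{k+1})$, $V_{k+1}=(v_1,\dots,v_{k+1})$, and the lower bidiagonal matrix $B_k\in\mathbb{R}^{(k+1)\times k}$ with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. Both bases are orthonormal in exact arithmetic. Rounding errors destroy this property, and it is commonly restored to some degree by full, partial \cite{Larsen} or one-sided \cite{SZ} reorthogonalization. We refer to any such variant as the LBRO.

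Barlow \cite{Barlow} obtained a backward error bound for the one-sided variant. For a general strategy, Li, Tan and Zhao \cite[Theorem 3.3]{LTZ} proved the following. Assume the rounding error model recalled in Section \ref{sec2}, and suppose that the orthogonality levels $\mu_{k+1},\nu_{k+1}$ of $U_{k+1},V_{k+1}$ are below $1/2$. Then the computed $B_k$ is the exact output for some $A+E$ and $b+\delta_b$, with exact Lanczos bases $\bar U_{k+1},\bar V_{k+1}$, where
\begin{equation}\label{old}
\begin{gathered}
\|\bar U_{k+1}-U_{k+1}\|\le 2\mu_{k+1}+O(\mu_{k+1}^2),\qquad
\|\bar V_{k+1}-V_{k+1}\|\le \nu_{k+1}+O(\nu_{k+1}^2),\\
\|E\|=O\big(\|A\|\sqrt n\,(k\mathbf{u}+k\nu_{k+1}+\mu_{k+1})\big),\qquad
\|\delta_b\|=O(\|b\|\mathbf{u}),
\end{gathered}
\end{equation}
and $\mathbf{u}$ is the roundoff unit. Their proof first estimates the reorthogonalization coefficients at each step. It then follows each column of $B_k$ through a product of Householder matrices of order $m+n+1$, continues the process artificially to step $n$, and extracts $\bar U_{k+1}$ using the structure theorem of Bj\"orck and Paige \cite{BP,Paige09} for such products. The recent one-sided version of the theorem by Dau\v{z}ickait\.{e} et al.\ \cite[Theorem 2.1]{DFG} follows the same steps.

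In this paper we prove \eqref{old} without any of these constructions. We orthonormalize the computed bases at the start, which only adds small terms to the residuals of the recurrences. The two recurrences then give two expressions for $\bar U_{k+1}^TA\bar V_k$. Subtracting them bounds all the reorthogonalization coefficients at once, and $E$ can be written down. The resulting bound has the factor $\sqrt k$ in place of $k\sqrt n$ and $\sqrt n$.

The tools are classical. Polar factors are the standard way to orthonormalize a nearly orthonormal basis \cite{FH}. They occur in the last stage of the proof in \cite{LTZ}, and Casulli, Kressner and Shao \cite{CKS} apply them directly to the computed basis of a symmetric Lanczos method. Comparing the triangular parts of a projected recurrence is Paige's technique for the symmetric process \cite{Paige76}; see \cite{Chen} for a recent account, and \cite{Simon,Larsen} for related analyses with reorthogonalization. Perturbations that remove a left and a right residual simultaneously go back to Kahan, Parlett and Jiang \cite{KPJ}. Our contribution is to show that these tools, with a rotation that restores the starting vector, suffice for the full theorem. We prove everything that we use from them.

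Section \ref{sec2} states the model and constructs the orthonormal bases. Section \ref{sec3} proves the theorem, Section \ref{sec4} records its consequences for the SVD and LSQR, and Section \ref{sec5} concludes.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the $i$-th column of an identity matrix $I$ whose order is clear from the context. A matrix $Q$ is called orthonormal if $Q^TQ=I$.

\section{The rounding error model and orthogonality levels}\label{sec2}
In what follows $\alpha_i,\beta_i,u_i,v_i$ are the computed quantities, and $1\le k<n$; the final step $k=n$ is treated in Remark \ref{rem:last}. Our hypotheses are those of \cite{LTZ}. The vectors $u_i,v_i$ have unit length and $\alpha_i,\beta_i>0$. Reorthogonalization subtracts from each new vector some combination of its predecessors, so that, with $v_0=0$,
\[
Av_i=\alpha_iu_i+\beta_{i+1}u_{i+1}+\sum_{j\le i}\xi_{ji}u_j+f_i,\qquad
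A^Tu_i=\alpha_iv_i+\beta_iv_{i-1}+\sum_{j<i}\eta_{ji}v_j+g_i .
\]
Here $f_i,g_i$ are rounding errors. The coefficients $\xi_{ji},\eta_{ji}$ depend on the strategy, and nothing is assumed about their size. Including the first normalization and collecting columns, we have
\begin{align}
\beta_1u_1&=b+\delta_b,\label{m0}\\
AV_k&=U_{k+1}(B_k+C_k)+F_k,\label{m1}\\
A^TU_{k+1}&=V_k(B_k^T+D_k)+\alpha_{k+1}v_{k+1}e_{k+1}^T+G_{k+1},\label{m2}
\end{align}
where $C_k=(\xi_{ij})\in\mathbb{R}^{(k+1)\times k}$ and $D_k=(\eta_{ij})\in\mathbb{R}^{k\times(k+1)}$ satisfy
\begin{equation}\label{shape}
\xi_{ij}=0\ \text{ for } i>j,\qquad \eta_{ij}=0\ \text{ for } i\ge j .
\end{equation}
The model assumes that, for some $\varepsilon=O(\mathbf{u})$,
\begin{equation}\label{eps}
\|\delta_b\|\le\varepsilon\|b\|,\qquad \|F_k\|\le\varepsilon\|A\|,\qquad \|G_{k+1}\|\le\varepsilon\|A\| .
\end{equation}

\begin{Def}
Let $W$ have columns of unit length, and write $W^TW=I+N+N^T$ with $N$ strictly upper triangular. The \emph{orthogonality level} of $W$ is $\omega=\|N\|$. The levels of $U_j$ and $V_j$ are denoted by $\mu_j$ and $\nu_j$.
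\end{Def}

Since $\|W^TW-I\|\le2\omega$, a matrix $W$ of level $\omega<1/2$ has full column rank, and each of its singular values $\sigma$ satisfies
\begin{equation}\label{sv}
|\sigma^2-1|\le 2\omega,\qquad\text{and hence}\qquad \sqrt{1-2\omega}\le\sigma\le1+\omega .
\end{equation}
The next lemma supplies both exact bases.

\begin{Lem}\label{lem:orth}
Let $W$ have unit columns and orthogonality level $\omega<1/2$. Then there is an orthonormal $Q$ with $\|Q-W\|\le\omega+2\omega^2$. There is also an orthonormal $Q'$ with $Q'e_1=We_1$ and $\|Q'-W\|\le2\omega+4\omega^2$.
\end{Lem}
\begin{proof}
Let $W=Y\Sigma Z^T$ be a compact SVD, and take the polar factor $Q=YZ^T$, so that $\|Q-W\|=\|I-\Sigma\|$. Each singular value satisfies $|\sigma-1|\le|\sigma^2-1|\le2\omega$, and therefore
\[
|\sigma-1|=\tfrac12\big|(\sigma^2-1)-(\sigma-1)^2\big|\le\omega+2\omega^2 .
\]
The unit vectors $q=Qe_1$ and $w=We_1$ are at distance less than $1$, so they are equal or span a plane. Let $R$ be the rotation of that plane which takes $q$ to $w$, extended by the identity on the orthogonal complement; take $R=I$ if $q=w$. A rotation moves all unit vectors of its plane by the same distance, so $\|R-I\|=\|w-q\|\le\|Q-W\|$. Thus $Q'=RQ$ has first column $w$, and $\|Q'-W\|\le\|R-I\|+\|Q-W\|\le2\|Q-W\|$.
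\end{proof}

\section{Backward error analysis}\label{sec3}
We first treat recurrences whose bases are exactly orthonormal, and then reduce the LBRO to that case.

\subsection{Recurrences with orthonormal bases}

\begin{Lem}\label{lem:E}
Let $\bar U_{k+1}$ and $\bar V_{k+1}=(\bar V_k,\bar v_{k+1})$ be orthonormal, let $C_k,D_k$ satisfy \eqref{shape}, and define $\bar F,\bar G$ by
\begin{align}
A\bar V_k&=\bar U_{k+1}(B_k+C_k)+\bar F,\label{b1}\\
A^T\bar U_{k+1}&=\bar V_k(B_k^T+D_k)+\alpha_{k+1}\bar v_{k+1}e_{k+1}^T+\bar G.\label{b2}
\end{align}
Then there is a matrix $E$ with $\|E\|\le(1+\sqrt k)(\|\bar F\|+\|\bar G\|)$ such that
\begin{align}
(A+E)\bar V_k&=\bar U_{k+1}B_k,\label{x1}\\
(A+E)^T\bar U_{k+1}&=\bar V_kB_k^T+\alpha_{k+1}\bar v_{k+1}e_{k+1}^T.\label{x2}
\end{align}
\end{Lem}
\begin{proof}
Computing $\bar U_{k+1}^TA\bar V_k$ from \eqref{b1} and from \eqref{b2}, and subtracting, we get
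\[
C_k-D_k^T=\bar G^T\bar V_k-\bar U_{k+1}^T\bar F .
\]
By \eqref{shape}, $C_k$ vanishes below the diagonal and $D_k^T$ vanishes on and above it. So $C_k$ is the upper triangular part of $C_k-D_k^T$, and
\begin{equation}\label{C}
\|C_k\|\le\|C_k\|_F\le\|C_k-D_k^T\|_F\le\sqrt k\,(\|\bar F\|+\|\bar G\|).
\end{equation}
Put $P=I-\bar V_k\bar V_k^T$ and
\[
E=-(\bar U_{k+1}C_k+\bar F)\bar V_k^T-\bar U_{k+1}\bar G^TP .
\]
The bound on $\|E\|$ follows from \eqref{C}, and \eqref{x1} follows from \eqref{b1} because $P\bar V_k=0$. By \eqref{x1} and \eqref{b2}, respectively,
\[
\bar V_k\bar V_k^T(A+E)^T\bar U_{k+1}=\bar V_kB_k^T,\qquad
P(A+E)^T\bar U_{k+1}=P(A^T\bar U_{k+1}-\bar G)=\alpha_{k+1}\bar v_{k+1}e_{k+1}^T .
\]
Adding these two identities gives \eqref{x2}.
\end{proof}

\subsection{The mixed forward-backward error bound}

\begin{theorem}\label{main}
Suppose that the $k$-step LBRO satisfies \eqref{m0}--\eqref{eps}, with unit Lanczos vectors, positive $\alpha_i,\beta_i$, and $\mu_{k+1},\nu_{k+1}<1/2$. Then there are orthonormal matrices $\bar U_{k+1}\in\mathbb{R}^{m\times(k+1)}$ and $\bar V_{k+1}\in\mathbb{R}^{n\times(k+1)}$, and a matrix $E$, such that \eqref{x1} and \eqref{x2} hold and
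\begin{gather}
\bar U_{k+1}(\beta_1e_1)=b+\delta_b,\qquad \|\delta_b\|\le\varepsilon\|b\|,\label{x0}\\
\|\bar U_{k+1}-U_{k+1}\|\le2\mu_{k+1}+4\mu_{k+1}^2,\qquad
\|\bar V_{k+1}-V_{k+1}\|\le\nu_{k+1}+2\nu_{k+1}^2,\label{fwd}\\
\|E\|\le20\sqrt k\,(\varepsilon+\mu_{k+1}+\nu_{k+1})\,\|A\|.\label{bwd}
\end{gather}
\end{theorem}
\begin{proof}
Write $\mu=\mu_{k+1}$, $\nu=\nu_{k+1}$ and $\tau=\varepsilon+\mu+\nu$. In Lemma \ref{lem:orth}, take $\bar U_{k+1}=Q'$ for $W=U_{k+1}$ and $\bar V_{k+1}=Q$ for $W=V_{k+1}$. This gives \eqref{x0} and \eqref{fwd}. With
\[
H=B_k+C_k,\qquad K=\begin{pmatrix}B_k^T+D_k\\ \alpha_{k+1}e_{k+1}^T\end{pmatrix},
\]
the recurrences \eqref{m1} and \eqref{m2} read
\begin{equation}\label{HK}
U_{k+1}H=AV_k-F_k,\qquad V_{k+1}K=A^TU_{k+1}-G_{k+1}.
\end{equation}

Suppose that $\tau\le1/4$. By \eqref{HK} and \eqref{sv}, both $\|H\|$ and $\|K\|$ are at most $\sqrt2(1+\tau)\|A\|\le2\|A\|$. The residuals in Lemma \ref{lem:E} are
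\begin{align*}
\bar F&=F_k+A(\bar V_k-V_k)-(\bar U_{k+1}-U_{k+1})H,\\
\bar G&=G_{k+1}+A^T(\bar U_{k+1}-U_{k+1})-(\bar V_{k+1}-V_{k+1})K .
\end{align*}
The two distances in \eqref{fwd} are at most $3\mu$ and $3\nu$, so
\[
\|\bar F\|+\|\bar G\|\le(\varepsilon+3\nu+6\mu)\|A\|+(\varepsilon+3\mu+6\nu)\|A\|\le9\tau\|A\| .
\]
Lemma \ref{lem:E} now gives \eqref{x1} and \eqref{x2} with $\|E\|\le9(1+\sqrt k)\tau\|A\|$, which implies \eqref{bwd}.

If $\tau>1/4$, a perturbation of the order of $\|A\|$ is allowed. Let $L=(B_k,\alpha_{k+1}e_{k+1})$ and $E=\bar U_{k+1}L\bar V_{k+1}^T-A$. Then \eqref{x1} and \eqref{x2} hold, and we only need to bound the entries of $L$. If $W^TW=I+N+N^T$ with $N$ strictly upper triangular and $\|N\|\le1/2$, the last nonzero entry $x_j$ of a vector $x$ is also the $j$-th entry of $x+2Nx$. Hence
\[
x_j^2\le\|x+2Nx\|^2\le2\|x\|^2+4x^TNx=2\|Wx\|^2 .
\]
The last nonzero entries of $He_i$ and $Ke_i$ are $\beta_{i+1}$ and $\alpha_i$, so by \eqref{HK} they are at most $\sqrt2(1+\varepsilon)\|A\|$. As $L$ is bidiagonal,
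\[
\|E\|\le\|A\|+2\sqrt2(1+\varepsilon)\|A\|\le(4+3\varepsilon)\|A\|\le19\tau\|A\| .\qedhere
\]
\end{proof}

Read column by column, \eqref{x0}, \eqref{x1} and \eqref{x2} are the exact process \eqref{rec} for $A+E$ and $b+\delta_b$. Since $\varepsilon=O(\mathbf{u})$ and
\[
\sqrt k\,(\mathbf{u}+\mu_{k+1}+\nu_{k+1})\le\sqrt n\,(k\mathbf{u}+k\nu_{k+1}+\mu_{k+1}),
\]
Theorem \ref{main} contains every estimate in \eqref{old}, including the leading constants $2$ and $1$ of the forward errors. The estimates in \cite{LTZ} are derived with higher order terms neglected, and in that sense they already follow from the case $\tau\le1/4$. The last paragraph of the proof only serves to make the constant in \eqref{bwd} valid for all levels below $1/2$. Like \eqref{old}, our bound involves both levels, so it does not replace the one-sided bounds of \cite{Barlow,DFG}, which involve only one.

\begin{remark}\label{rem:last}
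For $k=n$ the statement must be read without $v_{n+1}$, and also without $u_{n+1}$ if $m=n$, because $\mathbb{R}^n$ does not contain $n+1$ orthonormal vectors. Let $p=\min\{m,n+1\}$, let $B$ consist of the first $p$ rows of $B_n$, and assume $\mu_p,\nu_n<1/2$. If $m>n$, write $A^Tu_{n+1}-\beta_{n+1}v_n=V_nd$, which is possible as $V_n$ is nonsingular; take $d$ as the last column of $D_n$ and set $g_{n+1}=0$. If $m=n$, write $\beta_{n+1}u_{n+1}=U_nc$, delete the zero last row of $C_n$, and add $c$ to its last column. In both cases
\[
AV_n=U_p(B+C)+F_n,\qquad A^TU_p=V_n(B^T+D)+G_p,
\]
with $C\in\mathbb{R}^{p\times n}$ and $D\in\mathbb{R}^{n\times p}$, and \eqref{shape} and \eqref{eps} still hold. The two proofs above apply with the term, row or column containing $\alpha_{k+1}$ omitted. They give $A+E=\bar U_pB\bar V_n^T$, together with \eqref{x0}--\eqref{bwd} for $U_p,V_n,\mu_p,\nu_n$.
\end{remark}

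\begin{remark}\label{rem:log}
The factor $\sqrt k$ enters only through \eqref{C}. It can be replaced in \eqref{bwd} by $1+\lceil\log_2k\rceil$, using the classical bound for triangular truncation \cite{KP}: the upper triangular part of a matrix $X$ of order $2^r$ has norm at most $(1+r)\|X\|$. Indeed, if $X$ is split into four blocks of equal size, that part is the sum of the upper right block, of norm at most $\|X\|$, and a block diagonal matrix, of norm at most $r\|X\|$ by induction. Since the last row of $C_k$ is zero, it suffices to apply this to the first $k$ rows of $C_k-D_k^T$, padded with zeros.
\end{remark}

\section{Consequences for SVD computation and LSQR}\label{sec4}
The two applications in \cite[Section 4]{LTZ} inherit the sharper bound. We keep the hypotheses of Theorem \ref{main} and, as in that paper, regard all computations outside the LBRO as exact.

The singular values of $B_k$ are exact Ritz approximations to those of $A+E$. By Weyl's inequality, the $i$-th largest singular values of $A+E$ and $A$ satisfy
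\[
|\sigma_i(A+E)-\sigma_i(A)|\le20\sqrt k\,(\varepsilon+\mu_{k+1}+\nu_{k+1})\|A\| .
\]
When both levels are $O(\mathbf{u})$, the right-hand side is $O(\sqrt k\,\mathbf{u}\|A\|)$, compared with $O(k\sqrt n\,\mathbf{u}\|A\|)$ from \eqref{old}.

LSQR returns $x_k=V_ky_k$, where $y_k$ minimizes $\|B_ky-\beta_1e_1\|$. By \eqref{x1} and \eqref{x0}, this norm equals $\|(A+E)\bar V_ky-(b+\delta_b)\|$. So $\bar x_k=\bar V_ky_k$ is the exact $k$-th LSQR iterate for the perturbed data, and \eqref{fwd} gives
\[
\|x_k-\bar x_k\|\le(\nu_{k+1}+2\nu_{k+1}^2)\|\bar x_k\| .
\]

\section{Conclusion}\label{sec5}
In the rounding error model of Li, Tan and Zhao, with both orthogonality levels below $1/2$, their mixed forward-backward error theorem follows from orthonormalizing the computed bases and comparing the two projected recurrences. No Householder augmentation and no continuation beyond step $k$ are needed. The constants are explicit, and the backward error bound depends on $m$ and $n$ only through the local rounding errors and the orthogonality levels.

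\end{document}
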